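# A Sharp Noise Threshold for Gaussian-Kernel Output Matching of Flat Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsalti et al. extended Willems' fundamental lemma to single-input single-output flat systems and proposed a regularized Gaussian-kernel scheme for computing the input that matches a reference. We determine the critical exponent of its noise tolerance. We consider smooth systems with a compact invariant set that can be steered to rest, and one experiment of length $N$ with i.i.d. uniform inputs and output noise. The kernel width and regularization weight are fixed, and references are reachable with inputs inside the experimental range. If the noise amplitude is $O(1/\log N)$ and the reference is drawn from a density, all computed inputs except possibly the last converge in probability to the correct ones. If the amplitude is bounded and at least $(\log N)^{-\theta}$ for some $\theta<1$, in particular if it is a positive constant, the computed input converges in probability to zero for every such system and reference. The companion simulation scheme fails similarly for the unit delay.

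## I. Introduction

The fundamental lemma [1] describes the trajectories of a controllable linear system by the columns of a Hankel matrix of data. It leads to model-free solutions of the simulation and output-matching problems [2]. Berberich and Allgöwer [3] carried this approach to Hammerstein-Wiener systems and replaced unknown basis functions by a kernel. Alsalti, Berberich, Lopez, Allgöwer and Müller [4] treated flat systems. For noisy data and unknown nonlinearities, they proposed regularized least-squares problems with a Gaussian kernel. They left open how the error depends on the data length and the tuning.

For finitely many basis functions, error bounds were later obtained in [5]. These contain the norm of the optimizer, and they vanish for persistently exciting data when the noise and the approximation error vanish. Exact kernel representations for noise-free data and finite-dimensional feature spaces appear in [6]. The robustness guarantees of [7], [8] concern different schemes, built on multi-step kernel predictors. To our knowledge, neither a convergence theorem nor a lower bound is known for the kernel scheme of [4] as the data length grows.

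For linear systems, the bias caused by quadratic regularization is studied in [9], [10]. The closest negative result is due to Zeng, Bako and Ozay [11], who showed that noise drives the gains of two semidefinite programs for data-driven LQR to zero. Our mechanism is different and involves the regularized Christoffel function of Pauwels, Bach and Vert [12]. Their asymptotics cover Sobolev-type kernels but not the Gaussian kernel, and here we also need sums of kernels on overlapping windows.

This paper makes the following contributions, under Assumptions 1 and 2 below and for references reachable from rest. In Section III, we compare the cost of [4] with a polynomial extremal problem, whose degree is $d\sim\log N/\log\log N$ for a fixed regularization weight. With enough noise, its leading term is minimized by the zero input, whatever the dynamics. In Section IV, we show that noise of amplitude $\varepsilon$ causes an error of order $\varepsilon d$ plus a vanishing term, for random references and all inputs but the last. We then show that this logarithmic gain cannot be replaced by a smaller power of $\log N$, because the computed input collapses to zero. Section V gives two examples.

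## II. Preliminaries

We write $z_{[i,j]}=(z_i,\dots,z_j)$, and $H_L(z)$ is the matrix whose columns are the consecutive length-$L$ windows of $z$. In the coordinates of [4], a flat system of order $n$ reads
$$y_{k+n}=\Phi(u_k,\xi_k),\qquad \xi_k=y_{[k,k+n-1]},\tag{1}$$
with $\Phi\in C^\infty(\mathbb R^{n+1})$ and $\Phi(0,0)=0$.

**Assumption 1.** We have $\partial_u\Phi\ne0$ on $[-1,1]\times\mathbb R^n$. The initial state lies in a compact set $\mathcal X$ that is invariant under inputs in $[-1,1]$. Every state in $\mathcal X$ can be steered to $0$ in a fixed number of steps with inputs in $(-1,1)$.

Fix $L>n$ and set $T=L-n$ and $M=N-L+1$. Let $\mathcal R\subset\mathbb R^L$ consist of all length-$L$ output windows of trajectories that start at $\xi=0$ and have inputs in $(-1,1)$. A reference $\bar y\in\mathcal R$ has states $\bar\xi_k$ and a unique input $\bar u\in(-1,1)^T$. We write $\bar u_k=\gamma(\bar y_{[k,k+n]})$, where $\gamma$ is continuous.

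The data are $u_{[0,N-n-1]}$ and $\tilde y_{[0,N-1]}$, where $\tilde y_k=y_k+e_k$. Put $\tilde\xi_k=\tilde y_{[k,k+n-1]}$. For fixed $\sigma>0$, let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|z-z'|^2/2\sigma^2}$ on $\mathbb R^{n+1}$, with feature map $\varphi$. The scheme [4, (19)–(20)] minimizes
$$J(\alpha)=\sum_{k=0}^{T-1}\Big\|\sum_{j=0}^{M-1}\alpha_j\varphi(u_{j+k},\tilde\xi_{j+k})-\varphi(\hat u_k,\bar\xi_k)\Big\|_{\mathcal H}^2+|H_L(\tilde y)\alpha-\bar y|^2+\lambda|\alpha|^2,\tag{2}$$
where $\hat u=H_T(u)\alpha$ is the returned input. The kernel in [4] also contains the feature $u$, whose residual is identically zero. Global minimizers exist by coercivity, and our results hold for any choice among them.

**Assumption 2.** All $u_k$ and $e_k$ are independent, with $u_k\sim U(-1,1)$ and $e_k\sim U(-\varepsilon,\varepsilon)$. The amplitude $\varepsilon=\varepsilon_N\ge0$ is bounded. The weight satisfies $N^{-A_0}\le\lambda=\lambda_N=o(N)$ for some $A_0$ and all large $N$.

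Define
$$\tau=\lambda/M,\qquad \ell=\log(1/\tau),\qquad d=\ell/\log\ell .$$
Then $d\to\infty$, $d=o(\log N)$ and $\tau=d^{-(1+o(1))d}$. We call a quantity *negligible* if it is $O(e^{-Ad})$ for every $A$. Constants $c,C>0$ never depend on $N$, $\varepsilon$ or a polynomial degree. We use the following classical facts.

- **(F1)** [13] The functions $z^\beta e^{-|z|^2/2\sigma^2}/(\sigma^{|\beta|}\sqrt{\beta!})$ form an orthonormal basis of $\mathcal H$.
- **(F2)** [14] Let $P_j$ be the Legendre polynomials, orthonormal for $U(-1,1)$. They have coefficients at most $C^j$, satisfy $|P_j|\le\sqrt{2j+1}$ on $[-1,1]$, and are uniformly bounded on compact subsets of $(-1,1)$. Uniformly on such subsets,
$$\Lambda_i(v):=\sum_{j=1}^iP_j(v)^2=i\rho(v)+o(i),\qquad \rho(v)=\frac{2}{\pi\sqrt{1-v^2}}.$$
- **(F3)** (Jackson, [15]) The $L^2[-1,1]$ distance from $f$ to the polynomials of degree at most $q$ is at most $C\sup_{0<t\le1/q}\|f(\cdot+t)-f\|_{L^2[-1,1-t]}$. For a $C^\infty$ function on a cube, the uniform distance is $O(q^{-A})$ for every $A$.
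- **(F4)** (Bernstein, [15]) If a polynomial of degree $m$ is bounded by $1$ on a cube, its derivatives of order $\nu$ are at most $C_\nu m^\nu$ on the concentric half cube.

By (F2) and Cauchy–Schwarz, a combination $p$ of $r$ tensor Legendre polynomials of a box $\mathcal B$ satisfies
$$p(z)^2\le Cr\|p\|^2_{L^2(\mathcal B)}\tag{3}$$
on each compact subset of the interior. Moreover,
$$\inf_{|v|\ge\delta}\Lambda_i(v)\ge i\rho(\delta)-o(i),\qquad 0\le\delta<1.\tag{4}$$
To see this, choose $v_0\in(\delta,1)$ with $\rho(v_0)\ge2\rho(\delta)$. The interval $[\delta,v_0]$ is covered by (F2). Recall that $1+\Lambda_i(v)$ is the maximum of $p(v)^2$ over polynomials of unit norm and degree at most $i$. For $v\in[v_0,1]$, compose the maximizer at $v_0$ with the affine map that fixes $-1$ and sends $v$ to $v_0$. This gives $1+\Lambda_i(v)\ge(1+\Lambda_i(v_0))/2$. Finally, $\Lambda_i$ is even and increases on $[1,\infty)$.

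**Lemma 1.** For each $\bar y\in\mathcal R$, there are $j_0$ and a closed cube $Q$ centered at $\bar y$ with the following properties. The doubled cube $2Q$ lies in $\mathcal R$. For every $\xi_0\in\mathcal X$, the law of $y_{[j_0,j_0+L-1]}$ dominates $c$ times Lebesgue measure on $2Q$.

*Proof.* Steer $\xi_0$ to $0$, rest for $n$ steps, and follow a trajectory that ends with $\bar y$. The map from the last $L$ inputs to the last $L$ outputs is triangular with nonzero diagonal derivatives. Apply the inverse function theorem with $\xi_0$ and the earlier inputs as parameters. It shows that $\mathcal R$ is open and gives the bound for initial states near $\xi_0$. Compactness of $\mathcal X$ completes the proof. ∎

Lemma 1 implies Doeblin's condition. Hence $\xi_k$ converges to a unique stationary law in total variation, geometrically and uniformly in $\xi_0$ [16, Ch. 16]. With $W_j=(u_{[j,j+T-1]},\tilde y_{[j,j+L-1]})$, let
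$$\|F\|_N^2=\frac1M\sum_{j=0}^{M-1}F(W_j)^2,\qquad \|F\|^2=\mathbb E F(W_0)^2,$$
where the expectation is stationary. The stationary law has two properties, uniformly in $\varepsilon$.

- **(D1)** The law of $y_{[0,L-1]}$ dominates $c$ times Lebesgue measure on $2Q$. Hence that of $\tilde y_{[0,L-1]}$ does so on $Q$, even after restriction to an event $\{e_k\le0\}$.
- **(D2)** The vector $\tilde\xi_k$ is independent of $u_k$ and has bounded support and bounded density. Indeed, the map from the preceding $n$ inputs to $\xi_k$ is injective, with Jacobian determinant bounded away from zero.

For any $j$ coordinates of $\tilde\xi_k$ and any $i\ge1$, (D2) yields a polynomial $\phi$ in these coordinates with coefficients at most $C^i$ and
$$\deg\phi\le i,\qquad\phi(\bar\xi_k)=1,\qquad\|\phi\|^2\le Ci^{-j}.\tag{5}$$
It is a product of shifted and rescaled copies of $\sum_{l\le i/n}P_l(0)P_l/(1+\Lambda_{\lfloor i/n\rfloor}(0))$.

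Let $\Omega_N$ be the event that the empirical and stationary means of all monomials in $W_j$ of degree at most $4d$ differ by at most $N^{-1/4}$. By geometric mixing, each mean square deviation is at most $e^{O(d)}/N$. Chebyshev's inequality and a union bound give $\mathbb P(\Omega_N)\to1$. On $\Omega_N$,
$$\|p\|_N^2-\|p\|^2\ \text{is negligible if }\deg p\le2d\text{ and }p\text{ has coefficients }e^{O(d)}.\tag{6}$$

## III. Polynomial Representation of the Kernel Cost

In Section III.A, we eliminate $\alpha$ from (2). Section III.B replaces the kernel by polynomials, and Section III.C finds the leading term of the polynomial problem. Assumptions 1 and 2 hold throughout.

### A. Elimination of the Hankel Coefficients

For $(v,x)\in\mathbb R^T\times\mathbb R^L$, write $x^k=x_{[k,k+n-1]}$. Consider the test functions
$$F(v,x)=\sum_{k=0}^{T-1}f_k(v_k,x^k)+a^\top v+b^\top x,\qquad |F|_*^2=\sum_k\|f_k\|^2_{\mathcal H}+|b|^2,$$
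and define
$$\mathcal C(v,x)=\sup\{F(v,x)^2:\ \|F\|_N^2+\tau|F|_*^2\le1\}.$$
This is the reciprocal of a regularized Christoffel function, as in [12].

**Lemma 2.** We have $\inf\{J(\alpha):H_T(u)\alpha=v\}=\tau\,\mathcal C(v,\bar y)$. In particular, $\hat u$ minimizes $\mathcal C(\cdot,\bar y)$.

*Proof.* The expression
$$\lambda|\alpha|^2+\sup_F\Big\{2F(v,\bar y)-2\sum_j\alpha_jF(W_j)-|F|_*^2\Big\}$$
equals $J(\alpha)$ if $H_T(u)\alpha=v$, and $+\infty$ otherwise. By duality for convex quadratic programs, we may minimize over $\alpha$ first. This gives
$$\sup_F\{2F(v,\bar y)-\tau^{-1}\|F\|_N^2-|F|_*^2\}.$$
Optimizing the scale of $F$ proves the claim. ∎

### B. From the Gaussian Kernel to Polynomials

For $m\ge2$, let $V_m$ be the space of polynomials
$$F(v,x)=\sum_{k=0}^{T-1}p_k(v_k,x^k)+b\,x_{L-1},\qquad\deg p_k\le m,\quad b\in\mathbb R.$$
It contains all linear functions. We assign each monomial of $F$ to one summand, so coefficient bounds for $F$ also hold for the $p_k$. Fix $\kappa\in(0,1/2]$ and put $m_\pm=\lfloor(1\pm\kappa)d\rfloor$. The following comparison is in the spirit of the flat limit of Gaussian interpolation [17].

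**Lemma 3.**

(a) Let $F\in V_{m_-}$ have coefficients $e^{O(d)}$. If the blocks $(v_k,x^k)$ with $p_k\neq0$ lie in a fixed bounded set, then
$$|F(v,x)|\le(\|F\|_N+\iota)\,\mathcal C(v,x)^{1/2}+\iota$$
with a negligible $\iota>0$.

(b) On a fixed bounded set, $f\in\mathcal H$ differs from its Taylor polynomial of degree $m$ by at most $\|f\|_{\mathcal H}C^{m+1}/\sqrt{(m+1)!}$.

(c) Fix $\delta>0$. For large $N$, we have $\mathcal C(v,x)\ge e^{cd}$ whenever $|v|_\infty\ge1+\delta$ and $x$ lies in a fixed bounded set.

*Proof.* With $s=|z|^2/2\sigma^2$, let $\Gamma_j(z)=1-e^{-s}\sum_{i\le j}s^i/i!$. This function increases in $s$, and
$$e^{-s}\frac{s^{j+1}}{(j+1)!}\le\Gamma_j(z)\le\frac{s^{j+1}}{(j+1)!}.\tag{7}$$

(a) Take $f_k=p_k(1-\Gamma_j)$ with $j=\lfloor\kappa d/4\rfloor$. By (7), $f_k-p_k$ is negligible on bounded sets. Also, $f_k$ is $e^{-s}$ times a polynomial of degree at most $(1-\kappa/2)d$ with coefficients $e^{O(d)}$. By (F1), $\|f_k\|^2_{\mathcal H}\le e^{O(d)}d^{(1-\kappa/2)d}$. Thus $\tau\|f_k\|^2_{\mathcal H}$ and $\tau b^2$ are negligible. Now use $\sum_kf_k+bx_{L-1}$ as a test function.

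(b) By the reproducing property, derivatives of order $j$ along a unit vector are bounded by $\|f\|_{\mathcal H}\sigma^{-j}\sqrt{(2j-1)!!}$. Apply Taylor's theorem and $(2j-1)!!\le2^jj!$.

(c) Suppose $|v_k|\ge1+\delta$. Choose $s_0\geq1$ such that all data blocks have $s\le s_0$. If $(v_k,x^k)$ has $s\le2s_0$, apply (a) to the Chebyshev polynomial of degree $\lfloor d/2\rfloor$ in $v_k$.

Otherwise take $j=\lfloor d/8\rfloor$ and $F=v_k\Gamma_j(v_k,x^k)$, which is $v_k$ plus an element of $\mathcal H$. By (7) and (F1),
$$\|F\|_N\le\frac{s_0^{j+1}}{(j+1)!}=d^{-(1/8+o(1))d},\qquad\tau|F|_*^2\le d^{-(3/4+o(1))d}.$$
Monotonicity gives $|F(v,x)|\ge e^{-2s_0}(2s_0)^{j+1}/(j+1)!$. Hence $\mathcal C(v,x)\ge c4^j$. ∎

### C. The Leading Term for Noisy Data

In this subsection, we fix $\bar y\in\mathcal R$ and its cube $Q$, assume $\varepsilon>0$, and work with the stationary law. Every $F\in V_m$ has a unique decomposition
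$$F=\sum_kg_k(v_k,x^k)+h(x),\qquad\int_{-1}^1g_k\,dv_k=0 .$$
Let $\mathcal F_k$ be the σ-field generated by $\xi_0$, the inputs $u_j$ with $0\le j<T$ and $j\ne k$, and $e_{[0,k+n-1]}$. Then $\mathbb E[g_k\mid\mathcal F_k]=0$, whereas $g_j$ is $\mathcal F_k$-measurable for $j<k$. Therefore the $g_k$ are mutually orthogonal. The same holds for their parts $g_k^{>q}$ of Legendre degree greater than $q$ in $v_k$.

Without noise, $g_k$ could be cancelled by functions of later outputs. The next lemma shows that noise prevents this at degrees well above $1/\varepsilon$.

**Lemma 4.** There is $c_0\in(0,1]$ such that, with $t_0=c_0\varepsilon$, every $F\in V_m$ with $\|F\|\le1$ has the following properties.

(a) For $0<t\le t_0$, $\ \mathbb E\int_{-1}^{1-t}|g_k(v+t,\tilde\xi_k)-g_k(v,\tilde\xi_k)|^2dv\le C$.

(b) We have $\|g_k\|,\|h\|\le C/\varepsilon$. Further, $|F|\le m^C/\varepsilon$ on $[-1,1]^T\times Q$, and the coefficients of $F$ are at most $C^m/\varepsilon$.

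(c) For $q\ge1/t_0$, $\ \|\sum_kg_k^{>q}\|\le1+C(q\varepsilon)^{-1/2}$.

*Proof.* Condition on $\mathcal F_k$ and write $g=g_k(\cdot,\tilde\xi_k)$. Only $g_k$ contains the variable $v_k$. Hence
$$F=g(u_k)+\chi\big(Y(u_k)+e_{[k+n,L-1]}\big)$$
for some function $\chi$, where $Y(v)$ is the true output $y_{[k+n,L-1]}$ when $u_k=v$. By smoothness and compactness, $Y$ has a deterministic Lipschitz constant.

Let $B_v=Y(v)+[-\varepsilon,\varepsilon]^{T-k}$, and normalize volume so that $|B_v|=1$. Then $|B_v\triangle B_{v'}|\le C|v-v'|/\varepsilon$. Choose $c_0$ so that $t_0\le1$ and $|B_v\cap B_{v'}|\ge1/2$ for $|v-v'|\le t_0$. Put $r(v)^2=\int_{B_v}(g(v)+\chi)^2$, so that $\mathbb E\int_{-1}^1r^2\le2$. The triangle inequality on $B_v\cap B_{v'}$ gives
$$|g(v)-g(v')|\le\sqrt2\,(r(v)+r(v')),\qquad|v-v'|\le t_0.\tag{8}$$
This proves (a).

Any shift $t\le2$ is a sum of $O(1/\varepsilon)$ shifts of size at most $t_0$. By Minkowski's inequality, (a) therefore holds for all $t\le2$ with bound $C/\varepsilon^2$. Integrating over $t$ and using $\int g=0$ gives $\|g_k\|\le C/\varepsilon$, and then $\|h\|\le C/\varepsilon$. By (D1) and (D2), the Legendre coefficients of $F$ on $[-1,1]^T\times Q$ are $O(1/\varepsilon)$. The rest of (b) follows from (F2).

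For (c), let $\bar\chi(v)=\int_{B_v}\chi$. Since the cubes have equal volume,
$$\bar\chi(v)-\bar\chi(v')=\int(1_{B_v}-1_{B_{v'}})(g(v)+\chi).$$
For $|v-v'|\le t_0$, Cauchy–Schwarz and (8) bound this by $C(|v-v'|/\varepsilon)^{1/2}(r(v)+r(v'))$. By (F3), $\bar\chi$ lies within $L^2$ distance $C(q\varepsilon)^{-1/2}\|r\|_{L^2}$ of a polynomial of degree $q$. That polynomial is orthogonal to $g^{>q}$, so
$$\mathbb E[g_k^{>q}F]\ge\|g_k^{>q}\|^2-C(q\varepsilon)^{-1/2}\|g_k^{>q}\|.$$
Sum over $k$, and use orthogonality and $\|F\|\le1$. ∎

It remains to bound the low degrees, also at input-output pairs that violate (1).

**Lemma 5.** Fix $\theta\in(0,1)$ and $v\in(-1,1)^T$. Let $\varepsilon\ge m^{-\theta}$ and $q=\lceil m^{(1+\theta)/2}\rceil$. If $F\in V_m$ has degree at most $q$ in each input and $\|F\|\le1$, then $F(v,\bar y)^2=o(m^{n+1})$, uniformly in $F$ and $\varepsilon$.

*Proof. Step 1: the terms $g_k$.* We show that $g_k(\cdot,\bar\xi_k)^2=o(m^{n+1})$ uniformly on any compact $I_0\subset(-1,1)$.

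Let $\Delta$ denote the difference in the variable $x_k$ with step $t\in(0,t_0]$. On $\{e_k\le0\}$, the shifted noise $e_k+t$ stays in $[-\varepsilon,\varepsilon]$. Thus $\mathbb E[1_{e_k\le0}(\Delta F)^2]\le4$. No block after the $k$th contains $x_k$, so $\Delta F-\Delta g_k$ is $\mathcal F_k$-measurable. Since $\mathbb E[\Delta g_k\mid\mathcal F_k]=0$, we obtain
$$\mathbb E[1_{e_k\le0}(\Delta g_k)^2]\le4.\tag{9}$$

Choose a compact interval $I\subset(-1,1)$ with $I_0$ in its interior. Let $\mathcal B$ be the product of $I$ and the projection of $\frac12Q$ onto $x^k$. Let $\bar g$ be the average of $g_k$ over shifts of $(v_k,x_k)$ in $[0,c_1\varepsilon]^2$, where $c_1\le c_0$ is small. Lemma 4(a,b), (9) and (D1) give, in $L^2(\mathcal B)$,
$$\|g_k-\bar g\|\le C,\qquad\|\bar g\|+\|\partial_{v_k}\bar g\|+\|\partial_{x_k}\bar g\|\le C/\varepsilon .$$

The polynomial $g_k-\bar g$ has $O(qm^n)$ Legendre terms, so (3) applies to it. Let $c_{ij\beta}$ be the Legendre coefficients of $\bar g$, where $i,j$ are the degrees in $v_k,x_k$. The identity $\frac12\int(1-t^2)P_i'P_j'\,dt=i(i+1)\delta_{ij}$ yields
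$$\sum(1+i^2+j^2)c_{ij\beta}^2\le C/\varepsilon^2 .$$
There are $O(m^{n-1})$ indices $\beta$, and $\sum_{i,j\le m}(1+i^2+j^2)^{-1}=O(\log m)$. By Cauchy–Schwarz, on $I_0$,
$$g_k(\cdot,\bar\xi_k)^2\le C\big(qm^n+\varepsilon^{-2}m^{n-1}\log m\big)=o(m^{n+1}).$$

*Step 2: the term $h$.* Starting from $U_T=bx_{L-1}$, define backwards
$$\begin{aligned}
\bar U_{k+1}(\xi_{k+1},x_{[k+1,k+n-1]})&=\mathbb E_e\,U_{k+1}(\xi_{k+1},x_{[k+1,k+n-1]},y_{k+n}+e),\\
U_k(\xi_k,x^k)&=\mathbb E_{u_k}\big[p_k(u_k,x^k)+\bar U_{k+1}\big],
\end{aligned}$$
where $\xi_{k+1}$ in the second line is determined by (1). For every true trajectory $(u,y)$ and every $x$, telescoping gives
$$F(u,x)=U_0+\sum_k(p_k+\bar U_{k+1}-U_k)+\sum_k(U_{k+1}-\bar U_{k+1}).\tag{10}$$
At $x=\tilde y$, these $2T+1$ terms are the martingale increments of $F$ when $(\xi_0,\tilde\xi_0),u_0,e_n,u_1,e_{n+1},\dots$ are revealed in turn. Each term $Z$ therefore has $\mathbb EZ^2\le1$.

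By flatness, $u_k=\gamma(y_{[k,k+n]})$. Thus $Z$ depends only on $(y_{S'},x_S)$, where $S\subset S'$, $|S|=n$ and $|S'|\le n+1$. By (D1), the law of $(y_{S'},\tilde y_S)$ dominates $c\varepsilon^{-n}$ times Lebesgue measure on the set where $y_{S'}$ lies in the projection of $Q$ and $|x_S-y_S|_\infty\le\varepsilon$.

Let $\eta=m^{-1-(1-\theta)/2n}$. Choose a bounded $\psi$ supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,\nu-1$. Let $\omega$ be the uniform probability density on $\bar y+[-c_2\varepsilon,c_2\varepsilon]^L\subset Q$, with $c_2\le1/2$. Integrate (10) against
$$\omega(y)\prod_{i=0}^{L-1}\eta^{-1}\psi\big((x_i-\bar y_i)/\eta\big).$$
For large $m$ we have $\eta\le\varepsilon/2$, so the density bound holds on the support of this weight. Variables absent from $Z$ integrate to $1$. By Cauchy–Schwarz, the squared integral of $Z$ is at most
$$C\varepsilon^n\cdot\varepsilon^{-n-1}\eta^{-n}\le Cm^{n+(1+\theta)/2}=o(m^{n+1}).$$

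On the left of (10), integration in $x$ reproduces $F(u,\bar y)$ up to an error $C_\nu m^C(m\eta)^\nu$. This follows from Taylor's theorem, (F4) and Lemma 4(b). The exponent $C$ is independent of $\nu$, so the error is bounded for a large fixed $\nu$. Hence
$$h(\bar y)+\sum_k\int g_k\big(\gamma(y_{[k,k+n]}),\bar\xi_k\big)\,\omega(y)\,dy=o(m^{(n+1)/2}).$$
For $y\in Q$, these inputs lie in a compact subset of $(-1,1)$. Step 1 now gives $h(\bar y)^2=o(m^{n+1})$, and the lemma follows. ∎

Let $\pi_\beta$ be orthonormal polynomials for the law of $\tilde\xi_0$, graded by the degree $|\beta|$. Define
$$D_i(\xi)=\sum_{|\beta|\le i}\pi_\beta(\xi)^2,\qquad G_m(\xi)=\sum_{i<m}D_i(\xi),\qquad S_m(v,\xi)=\sum_{|\beta|\le m}\pi_\beta(\xi)^2\Lambda_{m-|\beta|}(v).$$
By (3), (D1) and (5),
$$ci^n\le D_i(\bar\xi_k)\le C(1+i)^n.\tag{11}$$
Since $G_m=\sum_{|\beta|\le m}(m-|\beta|)\pi_\beta^2$, (F2) and (4) give, for fixed $|v|<1$ and $0\le\delta<1$,
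$$\begin{aligned}S_m(v,\bar\xi_k)&=\rho(v)G_m(\bar\xi_k)+o(m^{n+1}),\\ \inf_{|v'|\ge\delta}S_m(v',\bar\xi_k)&\ge\rho(\delta)G_m(\bar\xi_k)-o(m^{n+1}).\end{aligned}\tag{12}$$

**Proposition 1.** Let $K_m(v,x)=\sup\{F(v,x)^2:F\in V_m,\ \|F\|\le1\}$. Then $K_m(v,x)\ge\sum_kS_m(v_k,x^k)$ for all $(v,x)$. For fixed $\theta\in(0,1)$ and $v\in(-1,1)^T$, uniformly over bounded $\varepsilon\ge m^{-\theta}$,
$$K_m(v,\bar y)=\sum_kS_m(v_k,\bar\xi_k)+o(m^{n+1}).$$

*Proof.* The functions $P_j(v_k)\pi_\beta(x^k)$ with $j\ge1$ and $j+|\beta|\le m$ are orthonormal in $V_m$. This gives the lower bound.

For the upper bound, let $\|F\|\le1$, take $q$ as in Lemma 5, and set $F^>=\sum_kg_k^{>q}\in V_m$. Lemma 4(c) gives $\|F^>\|\le1+o(1)$. Hence $F^>(v,\bar y)^2\le(1+o(1))\sum_kS_m(v_k,\bar\xi_k)$, and this sum is $O(m^{n+1})$. For large $m$, Lemma 5 applies to $(F-F^>)/3$. ∎

## IV. Convergence and Collapse of Output Matching

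We first show that the scheme works when the noise is small. No exact basis expansion is needed, and $\Phi$ need not lie in $\mathcal H$. The proof combines a leave-one-out argument for leverage scores, as in [18], with the idea of recovering a graph from a Christoffel function [19].

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $\bar y$ be drawn, independently of the data, from a density on $\mathcal R$. Then, for every $A>0$,
$$|\hat u_k-\bar u_k|=O_{\mathbb P}(\varepsilon d+d^{-A}),\qquad0\le k\le T-2.$$
For $k=T-1$, the bound holds with $\varepsilon d^{(n+1)/2}$ in place of $\varepsilon d$.

*Proof.* Outside an event of arbitrarily small probability, $\bar y$ lies in a compact subset of $\mathcal R$ and its density is bounded. By a finite covering, we may assume that $\bar y$ is uniform on one cube $Q$ from Lemma 1.

*Step 1: the optimal cost.* Cut the experiment into blocks of length $j_0+L$. Given the past, the last true output window of each block dominates a fixed multiple of the uniform law on $2Q$. Mark it with probability equal to the corresponding Radon–Nikodym derivative. The marks are then i.i.d., and the marked true windows are i.i.d. uniform on $2Q$.

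Their measured windows $W'_1,W'_2,\dots$ are also i.i.d. With probability tending to one, the first $M'=\lfloor cM\rfloor$ of them occur in the data. Let $W_0'$ be a copy independent of the experiment, and consider the ellipsoid
$$\mathcal E=\Big\{(F(W_i'))_{i=0}^{M'}:\ \sum_{i=0}^{M'}F(W'_i)^2+\lambda|F|_*^2\le1\Big\}.$$
Let $\mu_i$ be the supremum of the squared $i$th coordinate on $\mathcal E$. Then $\sum_i\mu_i$ is the sum of the squared semi-axes, each of which is at most $1$.

By Lemma 3(b), for large $N$ and all $m\ge2d$, the set $\mathcal E$ lies within distance
$$\tau^{-1/2}C^{m+1}/\sqrt{(m+1)!}\le2^{-m}$$
of a subspace of dimension at most $\dim V_m=O(m^{n+1})$. Thus at most $\dim V_m$ semi-axes exceed $2^{-m}$, and
$$\sum_i\mu_i\le Cd^{n+1}+C\sum_{m\ge2d}m^{n+1}4^{-m}=O(d^{n+1}).$$
Exchangeability gives $\mathbb E\mu_0=O(d^{n+1}/M)$.

If $\mu_0\le1/2$ and the marked windows occur in the data, every test function satisfies $F(W_0')^2\le2\mu_0M(\|F\|_N^2+\tau|F|_*^2)$. Hence $\mathcal C(W_0')=O_{\mathbb P}(d^{n+1})$. The law of the output part of $W_0'$ dominates $c$ times Lebesgue measure on $Q$. By Lemma 2,
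$$\mathcal C(\hat u,\bar y)=\min_v\mathcal C(v,\bar y)=O_{\mathbb P}(d^{n+1}).\tag{13}$$

*Step 2: the residual.* Choose $\delta>0$ with $|\partial_u\Phi|\ge c$ on $[-1-\delta,1+\delta]\times\mathcal X$. By (13) and Lemma 3(c), $|\hat u|_\infty\le1+\delta$ with probability tending to one.

By (F3), some polynomial $p$ of degree at most $d/4$ approximates $\Phi$ within $O(d^{-A})$ on a fixed large cube. It is bounded there, so its coefficients are $e^{O(d)}$. For $k\le T-2$, take $\phi$ from (5) in the $n-1$ variables $x_{[k+1,k+n-1]}$, with $i=\lfloor d/4\rfloor$. Put
$$F=\big(x_{k+n}-p(v_k,x^k)\big)\phi .$$
The term $x_{k+n}\phi$ belongs to block $k+1$, and $p\phi$ belongs to block $k$. Thus $F\in V_{\lfloor d/2\rfloor}$.

The first factor is $O(\varepsilon+d^{-A})$ on the data. On $\Omega_N$, (5) and (6) therefore give $\|F\|_N\le C(\varepsilon+d^{-A})d^{-(n-1)/2}$. By Lemma 3(a) and (13),
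$$|\Phi(\bar u_k,\bar\xi_k)-\Phi(\hat u_k,\bar\xi_k)|=O_{\mathbb P}\big((\varepsilon+d^{-A})d\big).$$
The claim follows because $|\partial_u\Phi|\ge c$ and $A$ is arbitrary. For $k=T-1$, use $\phi=1$. ∎

The next theorem shows that slightly more noise makes the limit independent of both the system and the reference.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that $\varepsilon\ge\ell^{-\theta}$ for some $\theta\in(0,1)$ and all large $N$. Then $\hat u\to0$ in probability for every $\bar y\in\mathcal R$.

*Proof.* We work on $\Omega_N$ with $N$ large. For any fixed $\theta'\in(\theta,1)$, we have $\varepsilon\ge m_\pm^{-\theta'}$, so Proposition 1 applies.

By Lemma 4(b), unit vectors of $V_{m_+}$ have coefficients $e^{O(d)}$. By (6), $\|F\|_N=(1+o(1))\|F\|$ uniformly on $V_{m_+}$. Consequently, uniformly on bounded sets,
$$(1-o(1))K_{m_-}\le\mathcal C\le(1+o(1))K_{m_+}.\tag{14}$$
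The left inequality follows from Lemma 3(a) and $K_{m_-}\ge1$. For the right one, replace each $f_k$ of an admissible test function by its Taylor polynomial of degree $m_+$. Since $\|f_k\|_{\mathcal H}\le\tau^{-1/2}$, Lemma 3(b) bounds the error by $d^{-(\kappa/2+o(1))d}$.

Lemma 2, (14), Proposition 1 and (12) give
$$\mathcal C(\hat u,\bar y)\le\mathcal C(0,\bar y)\le\rho(0)\sum_kG_{m_+}(\bar\xi_k)+o(d^{n+1}).$$
This is $O(d^{n+1})$, so $|\hat u|_\infty\le2$ by Lemma 3(c). Suppose that $|\hat u_i|\ge\delta$ for some $i$ and a fixed $\delta\in(0,1)$. The lower bounds in (14), Proposition 1 and (12) yield
$$\mathcal C(\hat u,\bar y)\ge\rho(0)\sum_kG_{m_-}(\bar\xi_k)+\big(\rho(\delta)-\rho(0)\big)G_{m_-}(\bar\xi_i)-o(d^{n+1}).$$
By (11), $G_{m_-}(\bar\xi_k)\ge cd^{n+1}$ and $(G_{m_+}-G_{m_-})(\bar\xi_k)\le C(\kappa d+1)d^n$, with $c,C$ independent of $\kappa$. Comparing the two displays gives
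$$\rho(\delta)-\rho(0)\le C\kappa+o(1).$$
This is false for a small enough fixed $\kappa$. Hence $|\hat u|_\infty<\delta$ on $\Omega_N$ for all large $N$. ∎

**Remark 1.** Let $\lambda$ be fixed, $T\ge2$, and $\varepsilon=(\log N)^{-\theta}$ with $\theta\ge0$. For a random reference as in Theorem 1, the first $T-1$ computed inputs are consistent **if and only if $\theta\ge1$**. Indeed, Theorem 2 extends to random references by dominated convergence. The critical exponent does not depend on the system, its order, the horizon, $\sigma$ or $\lambda$.

**Remark 2.** For constant $\varepsilon>0$, Theorem 2 covers every weight with $N^{-A_0}\le\lambda_N=o(N)$. If $\lambda_N/N\to\infty$, the input also tends to zero, since $|\hat u_k|^2\le M|\alpha|^2\le MJ(0)/\lambda$. Thus, among weights that are not superpolynomially small, only those of order $N$ can avoid the collapse.

## V. Examples

The first example uses a system from [4]. The second shows that the simulation scheme can collapse as well.

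**Example 1.** The system $y_{k+2}=\sin(u_k)/(1+y_{k+1}^2)$ of [4, Example 2] satisfies Assumption 1 with $\mathcal X=[-1,1]^2$, since two zero inputs bring it to rest. Take the parameters used there for simulation: inputs from $U(-1,1)$, $\varepsilon=0.05$, $\sigma=1$ and $\lambda=0.1$. By Theorem 2, kernel output matching returns an input that tends to zero for every reference in $\mathcal R$. With $\varepsilon=0$ and the same tuning, Theorem 1 shows that it recovers the whole input of a random reference.

**Example 2.** Consider $y_{k+1}=u_k$ under Assumption 2, with constant $\varepsilon\in(0,1)$. We apply the simulation scheme [4, (16)–(17)] with initial condition $0$ and any input $\bar u\in(-1,1)^T$. It minimizes
$$\sum_k\Big\|\sum_j\alpha_j\varphi(u_{j+k},\tilde y_{j+k})-\varphi(\bar u_k,\hat y_k)\Big\|_{\mathcal H}^2+\hat y_0^2+\lambda|\alpha|^2,\qquad\hat y=H_L(\tilde y)\alpha .$$
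We claim that $\hat y_k\to0$ in probability for all $k\le L-2$, regardless of $\bar u$.

Define $\mathcal C'$ like $\mathcal C$, but with $a=0$ and no penalty on $b$. As in Lemma 2, $\hat y$ minimizes $\tau\mathcal C'(\bar u,x)+x_0^2$. Hence $\mathcal C'(\bar u,\hat y)\le\mathcal C'(\bar u,0)$.

The proof of (14) applies unchanged to $\mathcal C'$ and requires no bound on $x_{L-1}$. In particular, $\mathcal C'(\bar u,0)=O(d^2)$. The test function $x_k\Gamma_j$, used as in Lemma 3(c), then shows that $\hat y_{[0,L-2]}$ stays bounded. Proposition 1 gives, on $\Omega_N$,
$$\sum_kS_{m_-}(\bar u_k,\hat y_k)\le\sum_kS_{m_+}(\bar u_k,0)+o(d^2).\tag{15}$$

Put $w=1+\varepsilon$. The density of $\tilde y_k$ is a trapezoid on $[-w,w]$. It lies between $\frac12(1-x^2/w^2)^{2j}$ and $\frac12$ for a large fixed $j$. Comparing the extremal problems for these weights gives
$$D_i(x)\ge\Lambda_i(x/w)/w,\qquad D_i(0)\le(1+\Lambda_{i+2j}(0))/w .$$
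For the second bound, multiply the extremal polynomial by $(1-x^2/w^2)^j$.

Now $S_m(v,x)=\sum_{l=1}^mP_l(v)^2D_{m-l}(x)$, and $\sum_{l=1}^m(m-l)P_l(v)^2\sim\rho(v)m^2/2$. Suppose that $|\hat y_i|\ge w\delta$ for some $i\le L-2$ and a fixed $\delta\in(0,1)$. Then (4) and (15) give $\rho(\delta)-\rho(0)\le C\kappa+o(1)$. This is false for small $\kappa$, which proves the claim.

## VI. Conclusions

Under Assumptions 1 and 2 and with fixed tuning, the Gaussian-kernel output-matching scheme of [4] has noise threshold $(\log N)^{-1+o(1)}$. Below it, the scheme recovers all but possibly the last input of a random reachable reference. Above it, the computed input tends to zero for every reachable reference.

These results concern global minimizers of this scheme and do not limit other estimators. Since the threshold is logarithmic, the collapse may require very long records, and we make no claim about the data lengths used in [4]. The behavior when $\varepsilon d$ is of order one remains open, as do shrinking kernel widths and weights proportional to $N$.
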